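# Variance Reduction Beyond Uniform Sampling: The Price of a Data Order in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data rarely arrive as independent uniform samples. They are read in a cycle, met along a random walk, or supplied by whichever devices are online. We determine what this costs, order by order, for finite sums of smooth and possibly nonconvex functions. First, we show that every schedule of independent batches, with arbitrary time-varying distributions, has an intrinsic *clock* defined through mean estimation. Up to logarithmic factors, an $\varepsilon$-stationary point can be found exactly when this clock reaches $L\Delta/\varepsilon^2$, the iteration count of gradient descent. Second, for every irreducible Markov order $P$, we show that the optimal complexity is $\widetilde\Theta(H+\Gamma L\Delta/\varepsilon^2)$. Here $H$ is the hitting time and $\Gamma$ is the Hilbert–Schmidt norm of the pseudo-inverse of $I-P$. This improves the $\widetilde{\mathcal O}(HL\Delta/\varepsilon^2)$ rate of Even (2023), often by a polynomial factor. Finally, we obtain the corresponding linear rate under the Polyak–Łojasiewicz condition. One variance-reduced method attains all the upper bounds, and the lower bounds apply to all randomized algorithms.

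## 1. Introduction

Empirical risk minimization leads to the problem

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^n\pi_i f_i(x),\tag{1}$$

where $f_i$ is the loss on data point or client $i$. The weights $\pi_i>0$ sum to one, and usually $\pi_i=1/n$. Suppose that each $f_i$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. Gradient descent then finds a point with $\|\nabla f\|\le\varepsilon$ in $\mathcal O(\nu)$ iterations, where

$$\nu:=L\Delta/\varepsilon^2 .$$

Each iteration reads all the data. We ask how much data must be read when the reading order is prescribed.

**Variance reduction.** SVRG (Johnson & Zhang, 2013) and SARAH (Nguyen et al., 2017) estimate gradient differences instead of gradients. Under uniform sampling, this idea gives complexity $\mathcal O(n+\sqrt n\,\nu)$ (Fang et al., 2018; Li et al., 2021). That rate is optimal under the weaker assumption of mean-squared smoothness (Fang et al., 2018; Zhou & Gu, 2019).

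**Shuffled and cyclic orders.** SGD without replacement was analyzed by Mishchenko et al. (2020) and Liu (2026), among others. Malinovsky, Sailanbayev and Richtárik (2021) studied SVRG for convex problems under reshuffled, shuffled-once and cyclic orders. They viewed variance reduction as a linear perturbation of the losses, which separates it from the choice of order. Their approach raises the question of this paper: *which property of an order determines the best possible rate?*

**Markov orders and irregular availability.** For indices drawn along a Markov chain, Even (2023) proved the rate $\widetilde{\mathcal O}(H\nu)$ for MC-SAG. He also gave an $\Omega(H\sqrt\nu)$ lower bound for span methods, on the larger class where only $f$ must be $L$-smooth. Other analyses use mixing or cover times (Beznosikov et al., 2023; Peng, 2026; Zhu et al., 2026). Upper bounds are also known for arbitrary minibatch sampling (Horváth & Richtárik, 2019), semi-cyclic data (Eichner et al., 2019) and irregular client participation (Gu et al., 2021; Wang & Ji, 2022).

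**Difficulties with general orders.** Averages over correlated samples converge slowly, so the usual estimators can waste most of the information in the data. Lower bounds face a different obstacle. The standard constructions hide each new direction in a few components, but a few $L$-smooth components have little influence on $f$.

## 2. Contributions

We determine the complexity of (1), up to logarithmic factors, for each individual order in two large classes. Table 1 summarizes the results.

⋄ **Independent schedules.** Let the batches be independent, with arbitrary and time-varying laws. This class contains all deterministic orders, arbitrary minibatch sampling and periodic availability patterns. We define a clock $\Phi(T)$ by a shortest-path recursion over mean-estimation errors. After an initial full batch, $\Phi(T)\gtrsim\nu\log^2\nu$ is sufficient and $\Phi(T)\gtrsim\nu/\log^2\nu$ is necessary (Theorem 3). The constants do not depend on $n$ or on the schedule.

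⋄ **Markov orders.** For every irreducible chain, including periodic and nonreversible ones, the complexity is $\widetilde\Theta(H+\Gamma\nu)$ (Theorem 4). We always have $\Gamma\le H$. For example, a random walk on a four-dimensional torus is as good as uniform sampling up to logarithms, although its mixing time is of order $\sqrt n$.

⋄ **Linear convergence.** Under the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, the Markov complexity is $\widetilde\Theta(H+\Gamma\kappa)$ (Theorem 5).

**Table 1.** Number of steps, with logarithmic factors omitted.

| Order | Earlier upper bound | This paper (upper and lower) |
|---|---|---|
| Uniform sampling | $n+\sqrt n\,\nu$ (Fang et al., 2018) | $n+\sqrt n\,\nu$ |
| Any independent schedule | method-specific bounds | first $T$ with $\Phi(T)\approx\nu$ |
| Any Markov order | $H\nu$ (Even, 2023) | $H+\Gamma\nu$ |
| Any Markov order, PL | – | $H+\Gamma\kappa$ |

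Several ingredients are borrowed. Nested and binary-tree gradient estimators appear in Zhou et al. (2018) and Arora et al. (2023). Randomly rotated chains come from Woodworth & Srebro (2016) and Carmon et al. (2020), and geometrically shrinking chains for PL functions from Yue et al. (2023). Chatterjee (2023) related time averages to the singular values of $I-P$. We claim no priority for the special case of uniform sampling.

Random reshuffling and shuffle-once belong to neither of our two classes. Our general lower bound applies to them (Corollary 1), but we do not determine their complexity.

## 3. Description of the Algorithm

An *order* is a random sequence of batches $S_1,S_2,\ldots\subseteq[n]$ whose law is known and does not depend on the losses. In step $t$, an algorithm chooses at most $q$ points. It then receives $f_i$ and $\nabla f_i$ at these points for every $i\in S_t$. Our method uses $q=2$, as SVRG does.

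The method relies on a routine $\mathrm{Mean}(a,m)$. Its input is a number $m\ge1$ and a family of vectors $a=(a_1,\dots,a_n)$ fixed before the call. The vector $a_i$ can be read when $i$ is in the current batch. The routine returns an estimate $\hat a$ of $\bar a:=\sum_i\pi_ia_i$ such that

$$\mathbb E\big[\|\hat a-\bar a\|^2\mid\text{past}\big]\le \max_i\|a_i\|^2/m^2.\tag{2}$$

For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and put $k^-:=k-2^{\ell(k)}$.

> **Algorithm 1: Dyadic-VR**
>
> **Input:** $x_0$, depth $K\ge1$, number of iterations $N$, stepsize $\gamma=1/(2L)$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. If $2^K$ divides $k$, read data until every index has appeared and set $g_k=\nabla f(x_k)$.
> 2. Otherwise let $a_i=\nabla f_i(x_k)-\nabla f_i(x_{k^-})$ and set $g_k=g_{k^-}+\mathrm{Mean}(a,K2^{\ell(k)})$.
> 3. Set $x_{k+1}=x_k-\gamma g_k$.

Thus a gradient difference that spans $2^\ell$ iterations is estimated to relative accuracy about $2^{-\ell}$.

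## 4. Assumptions and Notation

The letters $c$ and $C$ denote positive universal constants. We assume $n\ge2$ and $\nu\ge16$, and put $\Lambda:=1+\ln(1/\pi_{\min})$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-f_*\le\Delta$, where $f_*:=\inf f$.

The function $f$ is *$\mu$-PL* if $\|\nabla f\|^2\ge2\mu(f-f_*)$ everywhere. We then write $\kappa:=L/\mu\ge1$.

Fix any $q\ge2$. The *complexity* $T_*$ of an order is the least $T$ for which some randomized algorithm, on every instance of Assumption 1 in every dimension, outputs after $T$ steps a point $\hat x$ with $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$. Our lower bounds hold even if the algorithm sees all the batches in advance.

For $S\subseteq[n]$, define

$$\operatorname{gap}(a,S):=\operatorname{dist}\big(\bar a,\ \operatorname{span}\{a_i:i\in S\}\big).$$

**Definition 1 (Independent schedule and its clock).** An independent schedule has $S_1=[n]$ and independent batches $S_2,S_3,\dots$ with arbitrary laws. For integers $0\le t'<t$, let

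$$\rho(t',t):=\max_{a:\ \max_i\|a_i\|\le1}\mathbb E\operatorname{gap}\Big(a,\bigcup_{t'<s<t}S_s\Big)^2,\qquad R(t',t):=\rho(t',t)^{-1/2}\in[1,\infty].$$

The clock is given by $\Phi(0)=0$ and

$$\Phi(t):=\min_{0\le t'<t}\big\{\Phi(t')+R(t',t)\big\}.\tag{3}$$

The batch $S_1$ plays the role of the initial full pass of SVRG. Since $R(t-1,t)=1$, the clock advances by at most one per step.

**Definition 2 (Markov order).** A Markov order has $S_t=\{i_t\}$, where $(i_t)$ is a stationary irreducible chain with transition matrix $P$ and stationary law $\pi$. Let $T_j$ be the number of transitions needed to reach $j$. Let $\sigma_1,\dots,\sigma_{n-1}$ be the nonzero singular values of $I-P$ on $L^2(\pi)$. Define

$$H:=\max_{i,j}\mathbb E_iT_j,\qquad \Gamma:=\Big(\sum_{k=1}^{n-1}\sigma_k^{-2}\Big)^{1/2}.$$

For lazy, reversible, transitive chains, Peres et al. (2017, Theorem 1.5) showed that $\Gamma$ has the order of the time at which two independent trajectories first intersect.

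## 5. Variance Reduction via Reweighting

We now implement $\mathrm{Mean}$. For independent schedules, the minimax theorem turns the definition of $\rho$ into an estimator.

**Lemma 1.** *For an independent schedule, a call of $\mathrm{Mean}(a,m)$ that starts after step $t'$ can be completed at the first $t>t'$ with $\Phi(t)\ge\Phi(t')+2m$. The clock advances by at most $3m$.*

The weights of this estimator come from a convex program that depends only on the schedule. We do not claim that it can always be solved efficiently.

For Markov orders, the estimator is explicit. Take two independent stationary windows $W,W'$ of length $b$. Let $u_i$ and $u_i'$ be their numbers of visits to $i$, divided by $b\pi_i$. The first window defines the perturbations

$$c_i:=\sum_j\pi_ju_ja_j-u_ia_i,\qquad \bar c=0.$$

As in Malinovsky et al. (2021), we add these zero-mean terms before sampling. Averaging $a_i+c_i$ over the second window gives

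$$\hat a=\frac1b\sum_{t\in W}a_{i_t}+\frac1b\sum_{t\in W'}(1-u_{i_t})a_{i_t},\qquad \bar a-\hat a=\sum_i\pi_i(1-u_i)(1-u_i')a_i.\tag{4}$$

The two sampling errors multiply, as they do in doubly robust estimation.

**Lemma 2.** *The estimator (4) satisfies*

$$\mathbb E\|\hat a-\bar a\|^2\le\frac{16\,\Gamma^2}{b^2}\max_i\|a_i\|^2 .$$

*Consequently, $\mathrm{Mean}(a,m)$ can be implemented from any current state in $\mathcal O(\Gamma(m+\Lambda))$ expected steps.*

With this estimator, the working memory of Algorithm 1 is $\mathcal O(K)$ vectors and $n$ counters. Appendix B also gives a version that needs only $\pi$, $H$ and $\Gamma$ rather than $P$.

## 6. Convergence Analysis

### 6.1 Arbitrary orders

**Theorem 1.** *Under Assumption 1 and (2), Algorithm 1 satisfies*

$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4L\Delta}{N}.$$

*If $f$ is $\mu$-PL and $\theta:=\min\{1/(2\kappa),2^{-K-1}\}$, then*

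$$\mathbb E[f(x_N)-f_*]\le(1-\theta)^N(f(x_0)-f_*).$$

*The parameters $m$ of all calls of $\mathrm{Mean}$ sum to at most $K^2N$.*

So optimization reduces to a sequence of mean estimations. The next theorem gives a reduction in the opposite direction.

A *task* is a family $a=(a_i)$ with $\|\bar a\|=1$. Its *cost* is $\max_i\|a_i\|\ge1$. A set $S$ *solves* the task if $\operatorname{gap}(a,S)<1/3$. Given tasks $a^1,a^2,\dots$, put $t_0=0$ and let $t_r$ be the first $t$ such that $S_{t_{r-1}+1}\cup\dots\cup S_t$ solves $a^r$. If there is no such $t$, put $t_r=\infty$.

**Theorem 2.** *There is a universal $c_1>0$ such that the following holds for every order. If tasks $a^1,\dots,a^N$ have total cost at most $c_1\nu$ and $\Pr(t_N\le T)\le1/2$, then $T_*>T$.*

**Corollary 1.** *Let $\pi$ be uniform and $\nu\ge\sqrt n/c_1$. Every order with one sample per step, including random reshuffling and shuffle-once, has $T_*\ge c\sqrt n\,\nu$.*

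To see this, take $\lfloor c_1\nu/\sqrt n\rfloor$ copies of the task $a_i=\sqrt n\,e_i$. Each copy requires more than $8n/9$ indices.

### 6.2 Independent schedules

**Theorem 3.** *For every independent schedule and every $T\ge1$:*

1. *If $\Phi(T)\ge C\nu\ln^2\nu$, then $T_*\le T$, and Algorithm 1 achieves this.*
2. *If $\Phi(T)\le c\nu/\ln^2\nu$, then $T_*>T$.*

The recursion (3) has two readings, much as in Frostman's lemma. An adversary can stall the algorithm from $t'$ to $t$ at cost about $R(t',t)$, so $\Phi(T)$ is the cheapest way to stall it until time $T$. On the other hand, (3) gives $R(t',t)\ge\Phi(t)-\Phi(t')$ for every interval. This is the accuracy that Algorithm 1 needs at every scale.

### 6.3 Markov orders

**Theorem 4.** *For every Markov order,*

$$c\,\big(H+\Gamma\nu/\Lambda\big)\ \le\ T_*\ \le\ C\big(\Lambda H+\Lambda^2\,\Gamma\nu\big).$$

For PL functions, define $T_*^{\rm PL}$ in the same way as $T_*$, with no bound on the initial gap and with the goal $f(\hat x)-f_*\le\delta\,(f(x_0)-f_*)$.

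**Theorem 5.** *For every Markov order and every $\delta\le1/32$,*

$$cH\le T_*^{\rm PL}\le C\Lambda^2(H+\Gamma\kappa)\ln(1/\delta).$$

*If $\kappa\ge C\Lambda H/\Gamma$, then also $T_*^{\rm PL}\ge c\,\Gamma\kappa\ln(1/\delta)/\Lambda$.*

Algorithm 1 attains both upper bounds from any initial state.

## 7. Examples

We evaluate the bounds for uniform weights.

### 7.1 Markov orders

The following values of $\Gamma$ come from diagonalizing $P$ in the Fourier basis.

| Order | $H$ | $\Gamma$ |
|---|---|---|
| Uniform sampling | $n$ | $\sqrt{n-1}$ |
| Cyclic | $n-1$ | $\sqrt{(n^2-1)/12}$ |
| Cyclic, jumping to a uniform index with probability $1/B$, where $1\le B\le n$ | $\Theta(n)$ | $\Theta(\sqrt{nB})$ |
| Walk on a 2-dimensional torus | $\Theta(n\log n)$ | $\Theta(n)$ |
| Walk on a 3-dimensional torus | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| Walk on a 4-dimensional torus | $\Theta(n)$ | $\Theta(\sqrt{n\log n})$ |

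The lazy four-dimensional walk and the jump chain with $B=\sqrt n$ have hitting times of the same order and mixing times of the same order. Yet one gradient step costs about $n^{1/2}$ samples for the first and $n^{3/4}$ for the second. These two times therefore do not determine the complexity.

### 7.2 Independent schedules

**Deterministic batches.** Here $R(t',t)$ is the reciprocal of the fraction of indices missed between $t'$ and $t$. With one sample per step after $S_1$, this gives $\Phi(T)=\mathcal O(1+T/n)$.

**Independent availability.** Let client $i$ appear in each round independently with probability $p_i$, where $p_1\le\dots\le p_n$. Put $\Gamma_p:=\frac1n(\sum_ip_i^{-2})^{1/2}$. Over $m$ rounds, inverse-probability weighting gives

$$\rho\le n^{-2}\sum_i(e^{mp_i}-1)^{-1}\le2\Gamma_p^2/m^2 .$$

Conversely, orthonormal vectors on the first $k$ clients give $\rho\ge k/(2n^2)$ when $m\le1/(2p_k)$. Moreover, $\max_k k/p_k^2\ge n^2\Gamma_p^2/\Lambda$. Hence, for large $\nu$, the optimal number of rounds is $\widetilde\Theta((1+\Gamma_p)\nu)$. The quantity $\Gamma_p$ can be $\sqrt n$ times smaller than the average delay $\frac1n\sum_ip_i^{-1}$.

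**Day and night.** Let two halves of the clients alternate every $B$ rounds, with each active client appearing independently with probability $p$. An interval inside one phase has $R\le2$. An interval of $m\ge4B$ rounds gives every client at least $m/4$ chances to appear. The preceding estimates then give $\widetilde\Theta\big((B+1/(p\sqrt n))\nu\big)$ rounds for large $\nu$. The costs of periodicity and of sampling add.

## 8. Conclusion

For independent schedules and Markov orders, the speed of nonconvex optimization is determined by how accurately stretches of the order can estimate a mean. The remaining gaps are logarithmic. It remains open to find a comparable formula for orders with long hidden memory, where the iterates can carry information about future batches.

# Appendix

## A. Basic Facts

**Descent.** If $f$ is $L$-smooth and $\gamma=1/(2L)$, expanding the smoothness inequality gives, for every $g$,

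$$f(x-\gamma g)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+\tfrac\gamma2\Big(\|g-\nabla f(x)\|^2-\tfrac12\|g\|^2\Big).\tag{5}$$

**Spherical caps** (Ball, 1997, Lemma 2.2). A uniform unit vector in $\mathbb R^D$ has inner product at least $t\in[0,1)$ with a fixed unit vector with probability at most $e^{-Dt^2/2}$.

**Markov chains.** We work in $L^2(\pi)$, where $P$ is a contraction. The *kernel* of a matrix $A$ is $A_{ij}/\pi_j$. The Hilbert–Schmidt norm of $A$ is the $L^2(\pi\otimes\pi)$ norm of its kernel.

Let $\Pi=\mathbf 1\pi^\top$ and $Z=(I-P+\Pi)^{-1}-\Pi$. Then $(I-P)Z=I-\Pi$ and $\Gamma=\|Z\|_{\rm HS}$. The kernel of $Z$ is

$$z(i,j)=\mathbb E_\pi T_j-\mathbb E_iT_j\tag{6}$$

(Aldous & Fill, 2002, Section 2.2). Its rows and columns have $\pi$-mean zero, and the time-reversed chain has kernel $z(j,i)$.

We have $|z|\le\min\{H,\Gamma/\pi_{\min}\}$, $\mathbb E_iT_j=z(j,j)-z(i,j)$ and $\sigma_k\le2$. Therefore

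$$1/2\le\Gamma\le H\le2\Gamma/\pi_{\min}.\tag{7}$$

Telescoping gives

$$\Big\|\sum_{r_0\le r<r_1}(P^r-\Pi)\Big\|_{\rm HS}=\|(P^{r_0}-P^{r_1})Z\|_{\rm HS}\le2\Gamma.\tag{8}$$

By Matthews' bound (Levin & Peres, 2017, Chapter 11), visiting all states takes at most $H(1+\ln n)\le\Lambda H$ transitions in expectation.

## B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $\Phi(t)\le\Phi(t-1)+1$, the clock advances by at most $2m+1\le3m$. By (3), $R(t',t)\ge2m$.

Let $S=\bigcup_{t'<s<t}S_s$. Consider rules $w$ that assign to each set $S$ a vector $w(S)\in\mathbb R^n$ supported on $S$. If $G$ is the Gram matrix of $a$, then

$$\mathbb E\Big\|\sum_iw_i(S)a_i-\bar a\Big\|^2=\mathbb E\big[(w(S)-\pi)^\top G\,(w(S)-\pi)\big].$$

This expression is continuous, convex in $w$ and linear in $G$. The set $\{G\succeq0:G_{ii}\le1\}$ is compact and convex. Sion's (1958) minimax theorem therefore gives

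$$\inf_w\max_G=\max_G\inf_w=\rho(t',t)\le1/(4m^2).$$

The maximum on the right is attained by upper semicontinuity. Hence some rule has error at most $1/m^2$ for every such $G$. Since $S$ is independent of the past, (2) follows by scaling. ∎

**Proof of Lemma 2.** By stationarity, $\mathbb Eu_i=1$. The covariance of $u$ is

$$\Sigma(i,j)=\frac1{b^2}\sum_{s,t\in W}\Big(\frac{\Pr(i_s=i,\ i_t=j)}{\pi_i\pi_j}-1\Big).$$

For $t\ge s$, the summand is the kernel of $P^{t-s}-\Pi$. For $t<s$, it is the kernel of the adjoint of $P^{s-t}-\Pi$. Applying (8) twice for each $s$ gives $\|\Sigma\|_{L^2(\pi\otimes\pi)}\le4\Gamma/b$. By (4) and the independence of the windows,

$$\mathbb E\|\hat a-\bar a\|^2=\sum_{i,j}\pi_i\pi_j\Sigma(i,j)^2\langle a_i,a_j\rangle\le\frac{16\Gamma^2}{b^2}\max_i\|a_i\|^2 .$$

Thus $b=\lceil4\Gamma m\rceil$ gives (2).

It remains to produce independent stationary windows from one trajectory. Let $s=\lceil4\Gamma\rceil$ and $Q=\frac1s\sum_{t=1}^sP^t$. One step of $Q$ is simulated by skipping a uniformly random number of samples. By (8), $\|Q-\Pi\|\le1/2$, so

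$$|Q^r_{ij}/\pi_j-1|\le2^{-r}/\pi_{\min}.\tag{9}$$

Take $r=\lceil\log_2(2/\pi_{\min})\rceil$, so that $Q^r_{ij}\ge\pi_j/2$. From the current state $i$, simulate $r$ steps of $Q$ and accept the endpoint $j$ with probability $\pi_j/(2Q^r_{ij})$. Repeat until an endpoint is accepted.

Each trial accepts $j$ with probability $\pi_j/2$, whatever its starting state. The accepted state therefore has law $\pi$ and is independent of the history before the first trial. This takes at most $2rs=\mathcal O(\Gamma\Lambda)$ expected steps, and we do it before each window. ∎

If $P$ is unknown, omit the acceptance test and take $r=\lceil\log_2(2N/(\eta\pi_{\min}))\rceil$. There are at most $2N$ windows. By (9), the whole run can be coupled with the exact version except with probability $\eta$.

## C. Proof of Theorem 1

Let $e_k=g_k-\nabla f(x_k)$, and let $\xi_j$ be the error of the call made in iteration $j$. Then $e_k=0$ if $2^K$ divides $k$, and $e_k=e_{k^-}+\xi_k$ otherwise. Hence $e_k$ is a sum of at most $K$ errors, namely those $\xi_j$ with $j\le k<j+2^{\ell(j)}$.

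By (2), smoothness and Cauchy–Schwarz,

$$\mathbb E\|\xi_j\|^2\le\frac{L^2\,\mathbb E\|x_j-x_{j^-}\|^2}{K^24^{\ell(j)}}\le\frac{1}{4K^22^{\ell(j)}}\sum_{j^-\le r<j}\mathbb E\|g_r\|^2 .$$

Let $0\le\theta\le2^{-K-1}$ and $w_k=(1-\theta)^{-k-1}$. If $j^-\le r<j\le k<j+2^{\ell(j)}$, then $k-r<2^K$, so $w_k\le2w_r$. Each $r$ lies in at most one interval $[j^-,j)$ for each of the $K$ values of $\ell(j)$. Using $\|e_k\|^2\le K\sum_j\|\xi_j\|^2$, we obtain

$$\sum_{k<N}w_k\mathbb E\|e_k\|^2\le K\cdot K\cdot\frac{2}{4K^2}\sum_{r<N}w_r\mathbb E\|g_r\|^2=\frac12\sum_{r<N}w_r\mathbb E\|g_r\|^2 .$$

So the last terms in (5) have a nonpositive weighted sum in expectation.

With $\theta=0$, summing (5) proves the first claim. In the PL case, $\frac\gamma2\|\nabla f\|^2\ge\theta(f-f_*)$, and the weighted sum of (5) telescopes to the second claim. Finally, at most $N/2^\ell$ iterations have $\ell(k)=\ell$. Each of the $K$ levels thus contributes at most $KN$ to the sum of the parameters. ∎

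## D. Proof of Theorem 2

### D.1 The hard functions

Take tasks $a^1,\dots,a^{N'}$ with $N'\ge N$ and costs at most $M_1,\dots,M_{N'}$. We may assume that their vectors lie in $\mathbb R^n$. Let $U_r:\mathbb R^n\to\mathbb R^D$ be linear isometries, and put $v_r=U_r\bar a^r$. Each $v_r$ is a unit vector.

Fix two smooth radial maps on $\mathbb R^D$, with profiles independent of $D$:

- The gate $\psi$ is nonincreasing in $\|y\|$. It equals $1$ for $\|y\|\le1/12$ and $0$ for $\|y\|\ge1/6$.
- The clipping map is $\chi(y)=\zeta(\|y\|)\,y/\|y\|$. Here $\zeta(t)=t$ on $[0,2]$, $0\le\zeta'\le1$, and $\zeta$ is constant on $[3,\infty)$.

Then $\|\chi(y)\|\le\min\{3,\|y\|\}$, and the Jacobian $\chi'$ is symmetric with norm at most one. The first two derivatives of both maps are bounded independently of $D$.

Choose positive numbers $\lambda_r,\omega_r$, with $\lambda_0:=\lambda_1$, such that

$$\omega_rM_r\le4\min\{\lambda_{r-1},\lambda_r\}^2.\tag{10}$$

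For $x=(x^{1},\dots,x^{N'})\in(\mathbb R^D)^{N'}$, write $y_r=x^{r}/\lambda_r$, $\psi_r=\psi(y_r-v_r)$ and $\psi_0=1$. Define

$$F_i(x)=\sum_{r=1}^{N'}\omega_r\Big[\tfrac12\|y_r\|^2-\psi_{r-1}\big(3+\langle U_ra_i^r,\chi(y_r)\rangle\big)+\tfrac72\Big].$$

The starting point is $0$. The $r$th bracket has Hessian norm $\mathcal O(M_r)$ in $(y_{r-1},y_r)$, and terms of equal parity involve disjoint blocks. By (10), every $F_i$ is $C_0$-smooth for a universal constant $C_0$.

Since $F_i$ is affine in the task vectors, the weighted average is $F=\sum_r\omega_rE_r$, where

$$E_r=\tfrac12\|y_r\|^2-\psi_{r-1}\big(3+\langle v_r,\chi(y_r)\rangle\big)+\tfrac72 .$$

Write $\nabla_{x^r}F=(\omega_r/\lambda_r)G_r$. Call block $r$ *bad* if $\|y_r-v_r\|>1/12$.

**Lemma 3.** *The following statements hold.*

1. *Each $E_r\ge0$, $\min F=0$ and $F(0)\le\frac72\sum_r\omega_r$.*
2. *If $r$ is the first bad block, then $\|G_r\|>1/12$.*
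3. *Always $E_r\le2\|G_r\|^2+11/2$. If none of the blocks $1,\dots,r$ is bad, then $E_r\le\frac12\|G_r\|^2$.*

*Proof.* The factor multiplying $\psi_{r-1}$ lies in $[0,3+\|y_r\|]$. Hence

$$\tfrac12(\|y_r\|-1)^2\le E_r\le\tfrac12\|y_r\|^2+\tfrac72 .$$

All the $E_r$ vanish when $y_r=v_r$ for every $r$. This proves part 1.

That factor is nonnegative and $\psi$ is radially nonincreasing, so

$$G_r=y_r-\psi_{r-1}\chi'(y_r)v_r+\beta_r(y_r-v_r),$$

where $\beta_r\ge0$, and $\beta_r=0$ if $\|y_r-v_r\|\ge1/6$.

If $\|y_r\|>2$, then $\|G_r\|\ge\|y_r\|-1\ge\|y_r\|/2$. If $\|y_r\|\le2$ and $\psi_{r-1}=1$, then $G_r=(1+\beta_r)(y_r-v_r)$ and $E_r=\frac12\|y_r-v_r\|^2$. Together with the upper bound on $E_r$, these two observations prove parts 2 and 3. ∎

### D.2 The gates open one at a time

**Lemma 4.** *Suppose $\Pr(t_N\le T)\le1/2$, and let $D\ge n+3\ln(10N'(qT+1))$. For every algorithm that runs for $T$ steps, there are isometries $U_r$ such that, with probability at least $0.45$, its output satisfies $\|y_j-v_j\|>1/6$ for all $j\ge N$.*

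*Proof.* Draw the $U_r$ independently and uniformly. Condition on the algorithm's random seed and on an order with $t_N>T$. Say that step $t$ is in *stage* $r$ if $t_{r-1}<t\le t_r$. Treat the output as a query in step $T+1$, whose stage is at most $N$.

Run the algorithm against a modified oracle that, in stage $r$, replaces $\psi_j$ by zero for all $j\ge r$. A query in step $t$ of stage $r$ is then determined by $U_1,\dots,U_{r-1}$ and the vectors $U_ra_i^r$ with $i\in\bigcup_{t_{r-1}<s<t}S_s$. This set of indices does not solve $a^r$.

Condition on this information and fix $j\ge r$. Then $v_j$ is the orthogonal sum of a known vector and a vector $w$. The vector $w$ is uniform on a sphere of radius at least $1/3$ in a known subspace of dimension at least $D-n$.

If $\|y_j-v_j\|\le1/6$, the projection of $y_j$ on this subspace lies within $\|w\|/2$ of $w$. It is therefore nonzero and makes an angle of at most $30^\circ$ with $w$. This has probability at most $e^{-3(D-n)/8}$.

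By a union bound, with probability at least $0.9$ no query and no such $j$ has this property. In that case the omitted gates vanish near every query, so the modified run equals the true run. Averaging over the isometries gives a fixed choice with the stated probability. ∎

### D.3 Rescaling

Take $N'=N$, let $M_r$ be the cost of $a^r$, and set

$$\omega_r=\lambda_r=\max_{j\ge r}2^{r-j}M_j .$$

Then $M_r\le\lambda_r\le2\lambda_{r-1}$, so (10) holds. Also $\sum_r\lambda_r\le2\sum_rM_r$.

Put $\eta=12C_0\varepsilon/L$ and $f_i(x)=(L\eta^2/C_0)F_i(x/\eta)$. Each $f_i$ is $L$-smooth, $\nabla f(x)=12\varepsilon\nabla F(x/\eta)$, and

$$f(0)-f_*\le1008\,C_0\frac{\varepsilon^2}{L}\sum_rM_r\le\Delta$$

for $c_1=1/(1008\,C_0)$. By Lemmas 3 and 4, the output has $\|\nabla f\|>\varepsilon$ with probability at least $0.45>1/3$. ∎

## E. Proof of Theorem 3

**Upper bound.** Take $N=\lceil12\nu\rceil$ and $K=\lceil\log_2N\rceil$. The only full gradient is $g_0$, and $S_1$ supplies it. By Lemma 1 and Theorem 1, the run advances the clock by at most $1+3K^2N$. Induction over the calls shows that it ends by time $T$ whenever $\Phi(T)\ge1+3K^2N$. By Theorem 1 and Markov's inequality, a uniformly random iterate succeeds with probability at least $2/3$.

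**Lower bound.** Write $\Phi=\Phi(T)\ge1$. Unrolling (3) partitions $(0,T]$ into pieces $(\alpha,\beta]$ whose values $R(\alpha,\beta)$ sum to $\Phi$.

*Step 1: splitting a piece.* Fix a piece, put $R=R(\alpha,\beta)$, and let $a$ attain $\rho(\alpha,\beta)$. For $\alpha\le t<\beta$, define

$$\mathcal D(t)=\mathbb E\operatorname{gap}(a,S_{\alpha+1}\cup\dots\cup S_t)^2 .$$

This sequence is nonincreasing and takes values in $[R^{-2},1]$. Group the times according to the dyadic range of $\mathcal D(t)$. This gives at most $1+2\log_2R$ intervals $[t',t'']$, each with $\mathcal D(t'')\ge\mathcal D(t')/2$. The corresponding *segments* $(t',t''+1]$ partition the piece.

*Step 2: a task for each segment.* Let $a_i'$ be the component of $a_i$ orthogonal to the vectors seen in $S_{\alpha+1},\dots,S_{t'}$. Put

$$X=\|\bar a'\|^2,\qquad Y=\operatorname{gap}(a',S_{t'+1}\cup\dots\cup S_{t''})^2\le X .$$

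Then $\mathbb EX=\mathcal D(t')$ and $\mathbb EY=\mathcal D(t'')$, so $\mathbb E[Y-X/4]\ge R^{-2}/4$.

Fix a realization of $S_{\alpha+1},\dots,S_{t'}$ for which the conditional mean of $Y$ is at least $X/4+R^{-2}/4$. This fixes $a'$ and $X$, and $X\ge R^{-2}/4$. By independence, it does not change the law of the later batches. Since $Y\le X$,

$$\Pr(Y\ge X/9)\ge\tfrac14-\tfrac19>\tfrac18 .$$

Thus $a'/\sqrt X$ is a deterministic task of cost at most $2R$, and $S_{t'+1}\cup\dots\cup S_{t''}$ solves it with probability at most $7/8$.

*Step 3: repetition.* List the tasks of all segments in time order, repeating each $h+1$ times, where $h=\lceil8\ln(6\Phi)\rceil$. Let $\mathcal B_j$ be the event that all copies for segment $j$ are completed by the end of that segment. Put $\mathcal B_0=\emptyset$.

Let segment $j$ be $(t',t''+1]$. On $\mathcal B_j\setminus\mathcal B_{j-1}$, its first $h$ copies are solved successively within $(t',t'']$, because the last copy needs at least one further step. Each copy starts after a stopping time that is at least $t'$. By independence, and because enlarging a set can only reduce the gap, each copy has conditional probability at most $7/8$ of being solved by $t''$. Hence

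$$\Pr(\mathcal B_j\setminus\mathcal B_{j-1})\le(7/8)^h\le1/(6\Phi).$$

There are at most $3\Phi$ segments, since $1+2\log_2R\le3R$. So the whole list is completed by time $T$ with probability at most $1/2$. Its total cost is at most

$$2(h+1)(1+2\log_2\Phi)\,\Phi=\mathcal O\big(\Phi\ln^2(2\Phi)\big).$$

For $\Phi\le c\nu/\ln^2\nu$ this is at most $c_1\nu$, and Theorem 2 applies. ∎

## F. Proofs of Theorems 4 and 5

### F.1 Upper bounds

Take $K=\lceil\log_2(2H/\Gamma)\rceil$. By (7), $1\le K=\mathcal O(\Lambda)$. By Lemma 2, Theorem 1 and Matthews' bound, $N$ iterations take

$$\mathcal O\big(\Gamma N(K^2+\Lambda)+(1+N2^{-K})\Lambda H\big)=\mathcal O(\Lambda H+\Lambda^2\Gamma N)$$

steps in expectation.

For Theorem 4, use $N=\lceil24\nu\rceil$ and output a uniformly random iterate. For Theorem 5, use $N=\lceil\theta^{-1}\ln(6/\delta)\rceil$ and output $x_N$. Here $\theta^{-1}\le\max\{2\kappa,8H/\Gamma\}$.

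In both cases the failure probability is at most $1/6$. Stopping at six times the bound on the expected duration adds at most $1/6$.

### F.2 From the spectrum to a hard task

For disjoint nonempty sets $A,B$, list the visits of $i_1,\dots,i_T$ to $A\cup B$. Let $V_T(A,B)$ count the switches between $A$ and $B$ in this list.

Call the pair *$s$-slow* if $\mathbb EV_T(A,B)\le2T/s$ for all $T$. This property is symmetric, passes to nonempty subsets, and is unchanged by time reversal. Call $A$ *$s$-remote* if $(A,B)$ is $s$-slow for some $B$ with $\pi(B)\ge1/2$.

**Lemma 5.** *If the expected hitting time of $A$ is at least $s$ from every state of $B$, then $(A,B)$ is $s$-slow. In particular, let $h$ be a row or column of $z$, and let $\alpha<\beta$. If $\{h\ge\beta\}$ and $\{h\le\alpha\}$ are nonempty, they form a $(\beta-\alpha)$-slow pair.*

*Proof.* Extend the stationary chain to all integer times. Call $t$ a *crossing* if $i_t\in A\cup B$ and the preceding visit to $A\cup B$ was to the other set.

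The gaps between successive crossings into $B$ have conditional mean at least $s$ and uniformly bounded conditional variance. By the martingale law of large numbers, these crossings have upper density at most $1/s$ almost surely. Crossings alternate between the two sets, so all crossings have upper density at most $2/s$.

By stationarity and the reverse Fatou lemma, a fixed time is a crossing with probability at most $2/s$. Every switch ends at a crossing, which proves the first claim.

Now let $h=z(\cdot,j)$ and $A=\{h\ge\beta\}$. The strong Markov property gives

$$\mathbb E_iT_j\le\mathbb E_iT_A+\max_{i'\in A}\mathbb E_{i'}T_j.$$

By (6), $\mathbb E_iT_A\ge\beta-\alpha$ whenever $h(i)\le\alpha$. For rows, apply this argument to the reversed chain. ∎

**Lemma 6.** *There are $s\in(0,2H]$ and pairwise disjoint $s$-remote sets $A_1,\dots,A_k$ such that*

$$s\Big(\sum_l\pi(A_l)^2\Big)^{1/2}\ge\frac{\Gamma}{7\Lambda}.$$

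*Proof.* Let $\Gamma_*$ be the supremum of the left side over all such choices.

*Step 1: medians.* Let $h$ be a row or column of $z$, with $\pi$-median $h_0$. By Lemma 5, each of the sets $\{h\ge h_0+t\}$ and $\{h\le h_0-t\}$ is either empty or $t$-remote with $t\le2H$. Therefore

$$\pi(|h-h_0|\ge t)\le2\Gamma_*/t,$$

and this probability vanishes for $t>2\Gamma_*/\pi_{\min}$. Since $h$ has mean zero, integration gives

$$|h_0|\le\mathbb E_\pi|h-h_0|\le2\Lambda\Gamma_*=:\tau .$$

It follows that $|z|\le2\tau/\pi_{\min}$. Also, for $t\ge2\tau$, the sets $\{h\ge t\}$ and $\{h\le-t\}$ are empty or $(t/2)$-remote.

*Step 2: greedy selection.* Fix $t\ge2\tau$ and start with $J_1=[n]$. Among all rows and columns $h$, choose one that maximizes the mass of $A_l:=J_l\cap\{h\ge t\}$. Put $J_{l+1}=J_l\setminus A_l$, and continue until the maximum is zero. The selected sets are disjoint and $(t/2)$-remote.

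Assign each pair $(i,j)$ with $z(i,j)\ge t$ to the first $l$ for which $A_l$ contains $i$ or $j$. Such an $l$ exists by the stopping rule, and both indices lie in $J_l$.

For fixed $i\in A_l$, the possible $j$ have mass at most $\pi(A_l)$, by maximality. The same holds with the roles of $i$ and $j$ exchanged. Hence

$$(\pi\otimes\pi)(z\ge t)\le2\sum_l\pi(A_l)^2\le8\Gamma_*^2/t^2 .$$

The same argument applies to $-z$.

*Step 3: integration.* We obtain

$$\Gamma^2\le4\tau^2+\int_{2\tau}^{2\tau/\pi_{\min}}2t\,\frac{16\Gamma_*^2}{t^2}\,dt\le48\Lambda^2\Gamma_*^2 .$$

Since $48<49$, a family with the stated value exists. ∎

Fix this family and its companion sets $B_l$. Put $p_l=\pi(A_l)$ and $\sigma^2=\sum_lp_l^2\le1$. With orthonormal vectors $e_l,e_l'$, define

$$a_i=\frac1{\sqrt2\,\sigma}\sum_l\Big(\mathbf 1_{A_l}(i)\,e_l+\frac{p_l}{\pi(B_l)}\mathbf 1_{B_l}(i)\,e_l'\Big).$$

Its mean $\bar a=\sum_lp_l(e_l+e_l')/(\sqrt2\sigma)$ is a unit vector. The sets $A_l$ are disjoint and $\pi(B_l)\ge1/2$, so $\|a_i\|^2\le(1+4\sigma^2)/(2\sigma^2)$. Thus $a$ is a task of cost at most $M:=2/\sigma$, and

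$$s/M\ge\Gamma/(14\Lambda),\qquad M\le28\Lambda H/\Gamma.\tag{11}$$

If $S$ misses $A_l$ or $B_l$, then all $a_i$ with $i\in S$ vanish in the corresponding coordinate. This contributes $p_l^2/(2\sigma^2)$ to $\operatorname{gap}(a,S)^2$. So if $S$ solves $a$, the indices $l$ for which it meets both sets satisfy $\sum_lp_l^2\ge\sigma^2/2$.

Completing $N$ copies by time $T$ therefore requires $\sum_lp_l^2V_T(A_l,B_l)\ge N\sigma^2/2$. Markov's inequality gives

$$\Pr(t_N\le T)\le\frac{4T}{sN}\le\frac12\qquad\text{for }T\le sN/8.\tag{12}$$

### F.3 The hitting-time term

Choose $i,j$ with $\mathbb E_iT_j=H$. By Lemma 5, both states are visited within $T\le H/8$ steps with probability at most $1/4$.

Work in $\mathbb R^2$. Let $\xi_1,\xi_2$ be independent and uniform on $[-\sqrt{\Delta/L},\sqrt{\Delta/L}]$. Start with every loss equal to $\frac L2\|x\|^2$. Subtract $L\xi_1\langle e_1,x\rangle/\pi_i$ from $f_i$ and $L\xi_2\langle e_2,x\rangle/\pi_j$ from $f_j$. Then $f-f_*=\frac L2\|x-\xi\|^2$, so Assumption 1 and the PL condition hold.

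If one of the two states is unvisited, the corresponding coordinate of $\xi$ is independent of the output. The conditional success probability is then at most $\nu^{-1/2}\le1/4$ for the gradient criterion, and at most $\sqrt{2\delta}\le1/4$ for the PL criterion. The overall success probability is at most $1/2$. Hence both complexities exceed $H/8$.

### F.4 Lower bound in Theorem 4

Take $N=\lfloor c_1\nu/M\rfloor$ copies of $a$. If $N\ge1$, then Theorem 2, (11) and (12) give

$$T_*>sN/8\ge c\,\Gamma\nu/\Lambda .$$

If $N=0$, then $\Gamma\nu/\Lambda\le14s\nu/M\le28H/c_1$, so Section F.3 gives the same conclusion. Combining this with $T_*>H/8$ proves the theorem. ∎

### F.5 Lower bound in Theorem 5

Let $k=\lfloor\kappa/(1586\,C_0M)\rfloor$. By (11), $k\ge2$ when $\kappa\ge C\Lambda H/\Gamma$. Use the functions of Section D.1 with $N'=N+k$ copies of $a$, where

$$N=k\Big\lfloor\log_4\frac1{4\delta}\Big\rfloor,\qquad\lambda_r^2=(1-1/k)^{r-1},\qquad\omega_r=\lambda_r^2/M .$$

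Condition (10) holds, and

$$MF=\sum_j\lambda_j^2E_j,\qquad M^2\|\nabla F\|^2=\sum_j\lambda_j^2\|G_j\|^2 .$$

Suppose that $r$ is the first bad block. Since $\sum_{j\ge r}\lambda_j^2\le k\lambda_r^2$, Lemma 3 gives

$$MF\le2M^2\|\nabla F\|^2+\tfrac{11}2k\lambda_r^2\le(2+792k)M^2\|\nabla F\|^2 .$$

If no block is bad, part 3 of that lemma gives the final bound directly. Thus $F$ is PL with constant $1/(1586\,kM)$. The functions $f_i=(L/C_0)F_i$ are therefore $L$-smooth, and their weighted average is $\mu$-PL.

Now let $T\le sN/8$. By (12) and Lemma 4, with probability at least $0.45$ the output has $\psi_j=0$ for all $j\ge N$. On this event, $E_j\ge7/2$ for all $j>N$. Since $F(0)\le7k/(2M)$,

$$\frac{F(\hat x)}{F(0)}\ge(1-1/k)^N\big(1-(1-1/k)^k\big)\ge\tfrac12\,4^{-N/k}\ge2\delta .$$

Hence $T_*^{\rm PL}>sN/8\ge c\,\Gamma\kappa\ln(1/\delta)/\Lambda$, by (11). ∎
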